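# A Sharp Convergence Theorem for Newton-like Methods in Banach Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a convergence theorem for the iteration $x_{n+1}=x_n-A(x_n)^{-1}F(x_n)$ under the Kantorovich type assumptions of Dennis and Yamamoto. Its criterion contains Yamamoto's. It is strictly weaker than convergence of the usual scalar majorant whenever the bounds on $A(x)-A(x_0)$, $F'(x)-A(x)$ and $F'(x)-A(x_0)$ satisfy a nondegeneracy condition. Under that condition, the criterion is best possible for general Banach spaces in two full-dimensional regions of the constants, and for the real sequence space $l_1$ in a third. In these regions the a priori error bounds are attained at every step by a single quadratic equation.

AMS Subject Classifications: 65J15, 65G99, 47J25

Key Words: Newton-like methods, Kantorovich type assumptions, optimal convergence criterion, error estimates

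## Significance and Explanation

Newton's method is often run with an approximate derivative. The usual majorant charges each step for this approximation and accumulates the charges, although later steps correct the earlier errors. We measure the correctable part separately. For example, a uniform derivative error of size $m$ turns out to cost only $O(m^2)$ beyond the condition needed for a solution to exist, whereas the usual majorant loses an amount of order $m$.

## 1. Introduction

Let $F$ be a Fréchet differentiable map from an open convex subset $D_0$ of a Banach space $X$ into a Banach space $Y$. To solve

$$F(x)=0 \tag{1.1}$$

we consider the Newton-like method

$$x_{n+1}=x_n-A(x_n)^{-1}F(x_n),\qquad n\ge0, \tag{1.2}$$

where the bounded linear operator $A(x)$ is a substitute for $F'(x)$.

The semilocal theory of (1.2) goes back to Rheinboldt [14] and Dennis [6]. Miel [12] and Moret [13] refined the error bounds, and Yamamoto [15, Theorem 4.1] unified these results. Chen and Yamamoto [5] allowed more general moduli and a nondifferentiable term. Weaker sufficient conditions were later given by Argyros [1, 2], Argyros and Hilout [4], and Argyros and George [3]. To our knowledge, when only the data of [15] are used, these conditions all work by ensuring the convergence of a scalar majorant of the type (2.7) below. Ferreira and Svaiter [8] treat the related problem of relative residual errors, with a majorant in which the errors also accumulate.

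We majorize an auxiliary sequence $y_n$ instead of $x_n$, and estimate $\|x_n-y_n\|$ by a separate recurrence. Comparing a perturbed Newton process with the exact one is an old device of rounding error analysis (cf. Lancaster [10]). What is new here is the choice of the auxiliary step and the proof that the resulting recurrence is the exact worst case in the regions described below.

In §2 we recall the known theorem. In §3 we give the comparison principle. In §4 we prove the convergence theorem, a finite test, a strict improvement over (2.7) under the nondegeneracy condition (2.8), and a criterion in closed form. In §5 we prove optimality under (2.8) in three regions of the constants. One of them covers the basic situation in which only the error $A(x)-F'(x)$ is controlled.

## 2. The Known Theorem and Its Majorant Sequence

Throughout, $x_0\in D_0$, the operator $A(x_0)$ is invertible, and for $x,y\in D_0$

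$$\|A(x_0)^{-1}(F'(x)-F'(y))\|\le K\|x-y\|, \tag{2.1}$$
$$\|A(x_0)^{-1}(A(x)-A(x_0))\|\le \ell+L\|x-x_0\|, \tag{2.2}$$
$$\|A(x_0)^{-1}(F'(x)-A(x))\|\le m+M\|x-x_0\|, \tag{2.3}$$
$$\|A(x_0)^{-1}F(x_0)\|\le\eta, \tag{2.4}$$

where $K,\eta>0$ and $L,M,\ell,m\ge0$. Open and closed balls are written $S(x,r)$ and $\bar S(x,r)$. The convergence part of [15, Theorem 4.1] is as follows.

**Theorem 2.1 (Dennis, Yamamoto).** *Let $\ell+m<1$, $\sigma=\max\{1,(L+M)/K\}$ and*

$$2\sigma K\eta\le(1-\ell-m)^2. \tag{2.5}$$

*Let $t^*$ be the smaller zero of $\hat f(t)=\eta-(1-\ell-m)t+\frac12\sigma Kt^2$, and let $\bar S(x_1,t^*-\eta)\subseteq D_0$. Then (1.2) converges to a solution $x^*$, and $\|x^*-x_n\|\le t^*-\hat t_n$, where $\hat t_0=0$ and $\hat t_{n+1}=\hat t_n+\hat f(\hat t_n)/(1-\ell-L\hat t_n)$.*

After a translation and multiplication by $A(x_0)^{-1}$, we may assume that $Y=X$, $x_0=0$ and $A(x_0)=I$. Put

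$$c(r)=m+Kr,\quad a(r)=\min\{\ell+Lr,\ m+Mr+c(r)\},\quad b(r)=\min\{m+Mr,\ \ell+Lr+c(r)\}.$$

These functions are nondecreasing and concave, and $|a-b|\le c$. If $K\le L+M$, then also $c\le a+b$. For $x\in D_0$ with $\|x\|\le r$, the assumptions give

$$\|A(x)-I\|\le a(r),\qquad \|A(x)-F'(x)\|\le b(r),\qquad \|F'(x)-I\|\le c(r). \tag{2.6}$$

Estimating each step by the preceding one leads to the majorant

$$s_0=0,\quad s_1=\eta,\quad s_{n+1}-s_n=\frac{b(s_{n-1})+\frac12K(s_n-s_{n-1})}{1-a(s_n)}\,(s_n-s_{n-1}). \tag{2.7}$$

We say that (2.7) converges if all $a(s_n)<1$ and $\{s_n\}$ is bounded. The sequence $\{\hat t_n\}$ has $\hat t_1\ge\eta$ and obeys the same recurrence with $K$, $a(r)$, $b(r)$ replaced by their upper bounds $\sigma K$, $\ell+Lr$, $m+(\sigma K-L)r$. By induction, (2.5) therefore implies that (2.7) converges, with $s_{n+1}-s_n\le\hat t_{n+1}-\hat t_n$.

We write

$$f(t)=\eta-(1-m)t+\tfrac12Kt^2 .$$

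When $m<1$ and $2K\eta\le(1-m)^2$, we put $\Delta=\sqrt{(1-m)^2-2K\eta}$ and let $\tau=(1-m-\Delta)/K$ be the smaller zero of $f$. Then $\tau>\eta$ and $1-c(\tau)=\Delta$.

If $\ell=0$ and $K=L+M$, then $a+b=c$, and the example $F=-f$, $A(t)=1-Lt$ shows that (2.5) cannot be weakened. Our strict improvement and optimality results concern the *nondegenerate* case

$$a(0)+b(0)<1,\qquad a(r)+b(r)>c(r)\quad(r>0). \tag{2.8}$$

For example, (2.8) holds if $\ell+m<1$, $\sigma>1$, $\ell+L>0$ and $m+M>0$. Condition (2.8) implies $m<1$, $K\le L+M$, and $b(r)>0$ for $r>0$.

## 3. A Comparison Principle for (1.2)

For $t,w\ge0$ put $r=t+w$ and

$$p=\min\{b(r)+Kw,\ a(r)+c(t)\},\qquad \gamma=\min\{b(r),\ a(r)+c(t)\}+\tfrac12Kw. \tag{3.1}$$

Call a triple $(\alpha,\beta,\varepsilon)$ of nonnegative numbers *admissible at $(t,w)$* if, for all bounded operators $P,Q$ on $X$ with

$$\|P-I\|\le a(r),\qquad \|Q-I\|\le c(t),\qquad \|P-Q\|\le p,$$

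there is a bounded operator $C$ with

$$\|C-I\|\le\alpha,\qquad \|C-Q\|\le\beta,\qquad \|C-P\|\le\varepsilon .$$

**Theorem 3.1.** *Let $x,y\in D_0$ satisfy $\|y\|\le t$, $\|F(y)\|\le\rho$ and $\|x-y\|\le w$. Let $(\alpha,\beta,\varepsilon)$ be admissible at $(t,w)$, with $\alpha<1$ and $a(r)<1$, and put $z=\rho/(1-\alpha)$. Then $x'=x-A(x)^{-1}F(x)$ is defined, and there is $y'\in X$ such that*

$$\|y'-y\|\le z,\qquad \|x'-y'\|\le\frac{\gamma w+\varepsilon z}{1-a(r)},$$

*and $\|F(y')\|\le\beta z+\frac12Kz^2$ provided $y'\in D_0$.*

*Proof.* By (2.1) and (2.6) we may take $P=A(x)$ and $Q=F'(y)$. Let $C$ be as in the definition. Banach's lemma gives $\|C^{-1}\|\le1/(1-\alpha)$ and $\|A(x)^{-1}\|\le1/(1-a(r))$.

Put $y'=y-C^{-1}F(y)$, so that $\|y'-y\|\le z$. The bound for $F(y')$ follows from

$$F(y')=(F'(y)-C)(y'-y)+\{F(y')-F(y)-F'(y)(y'-y)\}.$$

Furthermore,

$$A(x)(x'-y')=\int_0^1\{A(x)-F'(y+\theta(x-y))\}(x-y)\,d\theta+(C-A(x))(y'-y).$$

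The norm of the operator in braces is at most $b(r)+K(1-\theta)w$, and also at most $a(r)+c(t)+K\theta w$. Hence the integral has norm at most $\gamma w$. The last term has norm at most $\varepsilon z$. Q.E.D.

Taking $C=I$, $Q$ or $P$ shows that the three triples

$$T_I=(0,\,c(t),\,a(r)),\qquad T_Q=(c(t),\,0,\,p),\qquad T_P=(a(r),\,p,\,0)$$

are admissible in every Banach space. So are their convex combinations. With $T_I$ the auxiliary step is a chord step, and with $T_Q$ it is a Newton step.

If $K\le L+M$, the numbers $a(r)$, $c(t)$, $p$ satisfy all three triangle inequalities. The equations

$$\alpha+\beta=c(t),\qquad \alpha+\varepsilon=a(r),\qquad \beta+\varepsilon=p \tag{3.2}$$

then have a unique solution, and it is nonnegative. We call it the *median triple*.

**Lemma 3.2.** *Let $K\le L+M$. The median triple is admissible at every $(t,w)$ in each of the following cases:*

*(i) $\ell\ge2m$ and $L\ge K+M$;*

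*(ii) $\ell=0$ and $M\ge K+L$;*

*(iii) $X$ is the real space $l_1$, or $\mathbb R^N$ with the sum norm or the maximum norm.*

*Proof.* In case (i) we have $a=b+c$ and $p=b(r)+Kw$, so the median triple is $T_Q$. In case (ii) we have $b=a+c$ and $p=a(r)+c(t)$, so it is $T_I$.

Case (iii) rests on the classical intersection property of three balls (Hanner [9], Lindenstrauss [11]), whose proof we recall. Let $u_1,u_2,u_3\in l_1$ and $\varrho_1,\varrho_2,\varrho_3\ge0$ satisfy $\|u_i-u_j\|\le\varrho_i+\varrho_j$. The coordinatewise median $u$ satisfies $\|u-u_i\|+\|u-u_j\|=\|u_i-u_j\|$ for $i\ne j$. If $\|u-u_i\|>\varrho_i$ for some $i$, replace $u$ by the point of the segment $[u_i,u]$ at distance $\varrho_i$ from $u_i$. For $j\ne i$, its distance from $u_j$ is at most $\|u_i-u_j\|-\varrho_i\le\varrho_j$. Thus the three balls $\bar S(u_i,\varrho_i)$ have a common point.

Apply this, with radii $\alpha,\beta,\varepsilon$, to corresponding columns of $I,Q,P$, or to corresponding rows in the case of the maximum norm. The common points form the required $C$. Q.E.D.

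## 4. A Convergence Theorem for (1.2)

Put $t_1=\eta$, $\rho_1=f(\eta)$ and $w_1=0$. For $n\ge1$ let $r_n=t_n+w_n$ and $a_n=a(r_n)$, and let $p_n,\gamma_n$ be the values of (3.1) at $(t_n,w_n)$. Choose a triple $(\alpha_n,\beta_n,\varepsilon_n)$ admissible at $(t_n,w_n)$, and set

$$z_n=\frac{\rho_n}{1-\alpha_n},\quad t_{n+1}=t_n+z_n,\quad \rho_{n+1}=\beta_nz_n+\tfrac12Kz_n^2,\quad w_{n+1}=\frac{\gamma_nw_n+\varepsilon_nz_n}{1-a_n}. \tag{4.1}$$

Our criterion is

$$a_n<1\ \text{ and }\ \alpha_n<1\ \text{ for all } n,\qquad t_\infty=\lim t_n<\infty,\qquad w_n\to0. \tag{4.2}$$

**Theorem 4.1.** *Assume (2.1)–(2.4). Suppose that (4.2) holds for some choice of admissible triples, and that $\bar S=\bar S(x_1,R-\eta)\subseteq D_0$, where $R=\sup_n r_n$. Then:*

*(i) The iterates (1.2) are defined, lie in $\bar S$ for $n\ge1$, and converge to a solution $x^*\in\bar S(x_1,t_\infty-\eta)$ of (1.1).*

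*(ii) There is no other solution in $D_0\cap S\big(x_0,\ 2(1-m)/K-\|x^*-x_0\|\big)$.*

*(iii) For $n\ge1$,*

$$\|x^*-x_n\|\le t_\infty-t_n+w_n,\qquad \|x_{n+1}-x_n\|\le z_n+w_n+w_{n+1}. \tag{4.3}$$

*(iv) Let $n\ge1$, $\delta_n=\|x_n-x_0\|$ and $d_n=\|x_{n+1}-x_n\|$. If the polynomial*

$$\tfrac12K\xi^2-\{1-a(\delta_n)-b(\delta_n)\}\xi+\{1-a(\delta_n)\}d_n$$

*has real zeros $\xi'\le\xi''$ with $t_\infty-t_n+w_n<\xi''$, then $\|x^*-x_n\|\le\xi'$.*

*Proof.* Put $y_1=x_1=-F(0)$. By (2.1) and (2.6), $\|F(y_1)\|\le m\eta+\frac12K\eta^2=\rho_1$. Theorem 3.1 then yields, by induction, points $y_n$ with

$$\|y_n-x_1\|\le t_n-\eta,\quad \|F(y_n)\|\le\rho_n,\quad \|x_n-y_n\|\le w_n,\quad \|y_{n+1}-y_n\|\le z_n .$$

At each stage the first and third inequalities give $\|y_n\|\le t_n$ and place $x_n,y_n$ in $\bar S\subseteq D_0$, so the induction can continue.

The sequence $\{y_n\}$ is Cauchy, and its limit $x^*$ satisfies $\|x^*-y_n\|\le t_\infty-t_n$. Since $\rho_n\le z_n\to0$, we have $F(x^*)=0$. Since $w_n\to0$, we obtain (i) and (iii).

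If $\bar x\in D_0$ is another solution, then

$$\bar x-x^*=\int_0^1\{I-F'(x^*+\theta(\bar x-x^*))\}(\bar x-x^*)\,d\theta .$$

Hence $1\le m+\frac12K(\|\bar x\|+\|x^*\|)$, which is (ii).

For (iv) we use the argument of [15, Theorem 3.1]. The number $\xi=\|x^*-x_n\|$ satisfies

$$\xi-d_n\le\|x^*-x_{n+1}\|\le\frac{b(\delta_n)\xi+\frac12K\xi^2}{1-a(\delta_n)} .$$

So $\xi\le\xi'$ or $\xi\ge\xi''$, and (4.3) excludes the latter. Q.E.D.

If $T_P$ is used at every step, then $w_n=0$ and $t_n=s_n$. Thus Theorem 4.1 contains the convergence criterion and a priori bounds of Theorem 2.1, as well as those obtained from (2.7). The other triples go further. We first show how to verify (4.2) in finitely many steps.

**Corollary 4.1.1.** *Suppose that (4.1) has produced $(t_N,\rho_N,w_N)$, with $a_n,\alpha_n<1$ for $n<N$. Suppose that $c(t_N)<1$ and that*

$$\varphi(s)=\rho_N-(1-c(t_N))s+\tfrac12Ks^2$$

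*has real zeros. Let $\zeta$ be the smaller one, put $\bar r=t_N+w_N+2\zeta$, and assume*

$$a(\bar r)+b(\bar r)+K(w_N+\zeta)<1. \tag{4.4}$$

*If (4.1) is continued with $T_Q$, or with the median triple when $K\le L+M$, then (4.2) holds, $t_\infty=t_N+\zeta$, and $r_n\le\bar r$ for $n\ge N$.*

*Proof.* Both triples satisfy $\alpha_n+\beta_n=c(t_n)$ and $\varepsilon_n\le p_n$. Suppose that $s=t_n-t_N<\zeta$ and $\rho_n=\varphi(s)$. Then $1\ge1-\alpha_n\ge-\varphi'(s)>0$, so

$$\varphi(s)\le z_n\le-\varphi(s)/\varphi'(s)<\zeta-s .$$

Taylor's formula gives $\varphi(s+z_n)=\rho_{n+1}$. It follows that $t_n-t_N$ increases to $\zeta$ as long as the recurrence can be continued.

Put $\kappa=\{b(\bar r)+K(w_N+\zeta)\}/\{1-a(\bar r)\}<1$. If $w_n\le w_N+t_n-t_N$, then $r_n\le\bar r$, $a_n<1$, and $\gamma_n,\varepsilon_n\le\kappa(1-a_n)$. Hence $w_{n+1}\le\kappa(w_n+z_n)$. This continues the induction and, since $z_n\to0$, gives $w_n\to0$. Q.E.D.

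The first paragraph of this proof does not use (4.4). For $N=1$ it shows the following: if one of these two triples is used from the start, then $\rho_n=f(t_n)$, and $t_n$ increases to $\tau$ whenever $\tau$ exists and all $a_n<1$.

**Corollary 4.1.2.** *Assume (2.8), and let $\eta_c$ be the supremum of those $\eta$ for which (2.7) converges. Then there is $\eta'>\eta_c$ such that, for every $\eta<\eta'$, condition (4.2) holds with triples that are admissible in every Banach space.*

*Proof.* The function $a+b$ is concave and dominates $c$ on $[0,\infty)$, so its slope is everywhere at least $K$. Let $R_0$ solve $a(R_0)+b(R_0)=1$. Then $a(R_0)<1$ and $c(R_0)<1$.

Use $T_P$, so that $t_n=s_n$, $w_n=0$ and

$$\frac{z_{n+1}}{z_n}=\frac{b(s_n)+\frac12Kz_n}{1-a(s_{n+1})}. \tag{4.5}$$

For small $\eta$ these ratios stay below a constant less than 1, so $\eta_c>0$. By monotonicity, (2.7) converges for every $\eta<\eta_c$. For such $\eta$ all $s_n\le R_0$, since otherwise (4.5) would eventually exceed 1. By continuity, the sequence is defined and bounded by $R_0$ for $\eta=\eta_c$ too.

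For $\eta=\eta_c$ we claim that $(R_0-s_N)/z_N\to\infty$. This is clear if $\lim s_n<R_0$. If $\lim s_n=R_0$, then (4.5) tends to 1 and $R_0-s_N=\sum_{n\ge N}z_n$, which again gives the claim.

For large $N$, the polynomial $\varphi$ has distinct real zeros and $\zeta\le2z_N/(1-c(R_0))$. We can therefore fix $N$ with $R_0-s_N>3\zeta$. Then

$$a(\bar r)+b(\bar r)\le1-K(R_0-s_N-2\zeta)<1-K\zeta ,$$

which is (4.4). All hypotheses of Corollary 4.1.1 now hold with strict inequalities, so they persist for $\eta$ near $\eta_c$. Q.E.D.

The next criterion is explicit and does not involve $L$ or $\ell$.

**Corollary 4.1.3.** *Assume (2.1), (2.3) and (2.4), with $m<1$, $m+M>0$ and $2K\eta\le(1-m)^2$. If*

$$\Delta\ge6\mu,\qquad\text{where }\ \mu=m+M(2\tau-\eta), \tag{4.6}$$

*then (4.2) holds with $T_Q$ at every step, $t_\infty=\tau$, and $w_n\le\bar w=\min\{2\mu/K,\ \tau-\eta\}$. In particular, (1.2) converges if $\bar S(x_1,2(\tau-\eta))\subseteq D_0$.*

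*Proof.* Condition (2.2) holds automatically with $L=K+M$ and $\ell=2m$. Suppose that $w_n\le\bar w$, and put $u=1-c(t_n)\ge\Delta$. Then $m+Mr_n\le\mu$, so $1-a_n\ge u-K\bar w-\mu\ge3\mu$ and

$$w_{n+1}\le\frac{(\mu+\frac12K\bar w)w_n+(\mu+K\bar w)z_n}{u-K\bar w-\mu}\le\tfrac23w_n+z_n. \tag{4.7}$$

By the first inequality in (4.7), we have $w_{n+1}\le\bar w$ provided that

$$(\mu+K\bar w)z_n\le\bar w(u-5\mu). \tag{4.8}$$

Here $Kz_n=(u^2-\Delta^2)/(2u)\le u-\Delta$.

If $K\bar w=2\mu$, then (4.8) is equivalent to $(u-10\mu)^2+3\Delta^2-100\mu^2\ge0$, which follows from (4.6). If $\bar w=\tau-\eta$, then $z_n\le\bar w$, and the left side of (4.8) is at most $\bar w(\mu+u-\Delta)\le\bar w(u-5\mu)$.

Thus $w_n\le\bar w$ for all $n$, and (4.7) gives $w_n\to0$. Q.E.D.

## 5. Optimality of the Convergence Theorem

We consider three regions of the constants:

- **(I)** $\ell\ge2m$ and $L\ge K+M$;
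- **(II)** $\ell=0$ and $M\ge K+L$;
- **(III)** $\ell\ge m$ and $M\le L\le K+M$.

In (I), condition (2.2) follows from (2.1) and (2.3), so this is Newton's method with an arbitrary derivative error bounded by (2.3). In (II), condition (2.3) matters only at $x_0$, so this is the chord method with an arbitrary perturbation bounded by (2.2).

**Theorem 5.1.** *Assume (2.8) and one of (I), (II), (III), and use the median triple at every step of (4.1). There is a number $\eta^*=\eta^*(K,L,M,\ell,m)>0$ with the following properties.*

*(i) Condition (4.2) holds if and only if $\eta<\eta^*$. In that case $t_\infty=\tau$, $a(\tau)+b(\tau)<1$, and the test (4.4) succeeds for all large $N$.*

*(ii) If $\eta<\eta^*$, there are a quadratic map $F$ and a map $A$ satisfying (2.1)–(2.4) on $D_0=X=l_1$ for which both estimates (4.3) are equalities for every $n\ge1$.*

*(iii) If $\eta\ge\eta^*$, there are such $F$ and $A$, with equality in (2.4), for which (1.2) is defined for every $n$ but does not converge.*

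By Lemma 3.2 and Theorem 4.1, $\eta<\eta^*$ is therefore the exact condition on the constants that guarantees convergence, given a domain containing $\bar S$. This holds in the class of all Banach spaces in cases (I) and (II), and in real $l_1$ in case (III).

*Proof.* Put $q(t,w)=a(t+w)+\gamma$ and $q_n=q(t_n,w_n)$. The function $q(t,w)-\frac12Kw$ is nondecreasing in both variables, and $q(t,0)=a(t)+b(t)$. From (4.1),

$$(1-a_n)(w_{n+1}-w_n)=(q_n-1)w_n+\varepsilon_nz_n. \tag{5.1}$$

Let $E$ be the set of $\eta>0$ for which (4.2) holds.

*Step 1. If $\eta\in E$, then all $q_n<1$, and $a(\tau)+b(\tau)<1$.*

Since $f(t_n)=\rho_n\to0$, the zero $\tau$ exists and $t_n\uparrow\tau$. By (2.8) we have $\varepsilon_1>0$, so $w_n>0$ for $n\ge2$.

If $q_n\ge1$, then (5.1) gives $w_{n+1}\ge w_n$, and hence $q_{n+1}\ge1$. Repeating this contradicts $w_n\to0$. Thus all $q_n<1$. In the limit $q(\tau,0)\le1$, and so $c(\tau)<1$.

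Suppose that $q(\tau,0)=1$. Since $z_n\ge f(t_n)\ge(1-c(\tau))(\tau-t_n)$, we have $\tau-t_n=O(c(\tau)^n)$. Then

$$\tfrac12Kw_n\le q_n-q(t_n,0)\le q(\tau,0)-q(t_n,0)=O(c(\tau)^n).$$

On the other hand,

$$\frac{w_{n+1}}{w_n}\ge\frac{\gamma_n}{1-a_n}\to\frac{b(\tau)}{1-a(\tau)}=1 .$$

These two statements contradict each other.

*Step 2. Definition of $\eta^*$.*

By Step 1, for $\eta\in E$ the test (4.4) holds for all large $N$, and $\tau$ is a simple zero of $f$. Hence $E$ is open, by Corollary 4.1.1. The test with $N=1$ shows that $E$ contains all small $\eta$. Also $E$ is bounded by $(1-m)^2/(2K)$. Let $\eta^*$ be the least positive number not in $E$.

For every $\eta\le\eta^*$ the recurrence is defined for all $n$, and

$$q_n\le1,\qquad \alpha_n\le a_n<1. \tag{5.2}$$

For $\eta<\eta^*$ this is Step 1. For $\eta=\eta^*$ it follows by continuity and induction on $n$, because $q_n\le1$ implies $1-a_n\ge\gamma_n\ge b(t_n)>0$.

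Since $c(t_n)\le q_n\le1$, the sequence $\{t_n\}$ is bounded. As $\eta^*\notin E$, we conclude that $w_n\not\to0$ for $\eta=\eta^*$.

In Steps 3–5 we fix $\eta\le\eta^*$. Put $\nu=1$ in cases (I) and (III), and $\nu=-1$ in case (II).

*Step 3. The sequence $\{\alpha_n\}$ is nondecreasing, and $\gamma_n=p_n-\frac12\nu Kw_n$.*

In case (II), $\alpha_n=0$ and $p_n=a_n+c(t_n)$, so both claims are immediate.

In cases (I) and (III), the function $a-b$ is nonnegative, nondecreasing and $K$-Lipschitz. Hence $\gamma_n=b(r_n)+\frac12Kw_n$ and $\varepsilon_n\le p_n\le\gamma_n+\frac12Kw_n$. We claim that

$$w_{n+1}\le w_n+z_n. \tag{5.3}$$

Otherwise $1\ge q_{n+1}>a_n+\gamma_n+\frac12Kz_n$, and so

$$(1-a_n)w_{n+1}\le(\gamma_n+\tfrac12Kz_n)(w_n+z_n)<(1-a_n)(w_n+z_n),$$

a contradiction.

By (5.3) we have $w_n\le t_n$, so $Kw_n\le c(t_n)$ and $p_n=b(r_n)+Kw_n$. This proves the formula for $\gamma_n$, and (3.2) gives

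$$2\alpha_n=(a-b)(r_n)+\{c(t_n)-Kw_n\}.$$

From $n$ to $n+1$ the term in braces increases by $K(z_n+w_n-w_{n+1})\ge0$. The first term decreases by at most $K\max\{0,\ w_n-w_{n+1}-z_n\}$, which is no larger. Hence $\alpha_{n+1}\ge\alpha_n$.

*Step 4. Construction of $F$.*

Label the unit vectors of $l_1$ as $e_0,e_1,\dots$ and $v_1,v_2,\dots$. Put $t_0=\alpha_0=\theta_0=0$, $\beta_0=m$ and $z_0=\rho_0=\eta$. For $n\ge1$ put $\theta_n=\alpha_n/c(t_n)\in[0,1]$. Define a linear map $U$ by

$$Ue_n=\theta_ne_n+(1-\theta_n)e_{n+1},\qquad Uv_{n+1}=\theta_nv_{n+1}+(1-\theta_n)v_{n+2}\qquad(n\ge0).$$

Define a symmetric bilinear map $B$ by

$$\begin{aligned}
B(e_j,e_n)&=Ue_n\quad(j<n), & B(e_n,e_n)&=e_{n+1},\\
B(e_j,v_{n+1})&=Uv_{n+1}\quad(j<n), & B(e_j,v_{n+1})&=v_{n+2}\quad(j\ge n),\\
B(v_n,v_{n+1})&=v_{n+1}, & B(v_n,v_n)&=-\nu v_{n+1},
\end{aligned}$$

with $B=0$ on all other pairs. For $\theta_n=1$ the first line is the rule for Strahler numbers of trees, whose connection with Newton's method is known from [7].

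All these values have norm at most 1, so $\|U\|\le1$ and $\|B\|\le1$ on $l_1$. Put

$$F(x)=x-\eta e_0-mUx-\tfrac12KB(x,x).$$

Then $F'(x)=I-mU-KB(x,\cdot)$ is $K$-Lipschitz, $\|F'(x)-I\|\le c(\|x\|)$, and $\|F(0)\|=\eta$.

Let $y_n=\sum_{j<n}z_je_j$. Then

$$F'(y_n)e_n=e_n-c(t_n)Ue_n=(1-\alpha_n)e_n-\beta_ne_{n+1}.$$

Taylor's formula and induction give $F(y_n)=-\rho_ne_n$ for $n\ge0$.

For $n\ge1$ define $x_n=y_n+w_nv_n$. These points are distinct and nonzero, and $\|x_n\|=r_n$. The definition of $B$ gives

$$\begin{aligned}
F'(x_n)e_n&=(1-\alpha_n)e_n-\beta_ne_{n+1}-Kw_nv_{n+1},\\
F'(x_n)v_{n+1}&=(1-\alpha_n-Kw_n)v_{n+1}-\beta_nv_{n+2},\\
F'(y_n)v_n&=(1-\alpha_{n-1})v_n-(c(t_n)-\alpha_{n-1})v_{n+1},\\
F'(x_n)v_n&=F'(y_n)v_n+\nu Kw_nv_{n+1}.
\end{aligned}\tag{5.4}$$

*Step 5. Construction of $A$.*

Put $A(0)=I$. For $x\ne0$, first put

$$A(x)=I+\frac{a(\|x\|)}{a(\|x\|)+b(\|x\|)}\,(F'(x)-I).$$

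This satisfies (2.6), because $c\le a+b$. At each point $x_n$, $n\ge1$, now redefine three columns of $A_n=A(x_n)$:

$$A_ne_n=(1-\alpha_n)e_n-\varepsilon_nv_{n+1},\qquad A_nv_{n+1}=(1-a_n)v_{n+1},\qquad A_nv_n=F'(y_n)v_n+p_nv_{n+1}.$$

The norm of an operator on $l_1$ is the supremum of the norms of its columns, so it suffices to check (2.6) on these three.

The columns $e_n$ and $v_{n+1}$ of $A_n-I$ have norm $a_n$. By (5.4), the column $v_n$ has norm

$$\alpha_{n-1}+|p_n-c(t_n)+\alpha_{n-1}|=\max\{2\alpha_{n-1}+p_n-c(t_n),\ c(t_n)-p_n\}.$$

This is at most $a_n$, by (3.2) and $\alpha_{n-1}\le\alpha_n$. Thus $\|A_n-I\|\le a_n$.

In case (II) it follows that $\|A_n-F'(x_n)\|\le a_n+c(r_n)=b(r_n)$.

In cases (I) and (III) we have $2(\varepsilon_n-Kw_n)=(a+b-c)(r_n)\ge0$. By (5.4), the columns $e_n$ and $v_{n+1}$ of $A_n-F'(x_n)$ have norm $\beta_n+\varepsilon_n-Kw_n$, and the column $v_n$ has norm $p_n-Kw_n$. Both numbers equal $b(r_n)$.

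Hence (2.1)–(2.4) hold on all of $l_1$.

It remains to identify the iterates. Clearly $x_1=\eta e_0=-F(0)$. For $n\ge1$,

$$F(x_n)=-\rho_ne_n+w_nF'(y_n)v_n+\tfrac12\nu Kw_n^2v_{n+1}.$$

By Step 3 this gives $w_nA_nv_n=F(x_n)+\rho_ne_n+\gamma_nw_nv_{n+1}$. Since $x_{n+1}-x_n=z_ne_n+w_{n+1}v_{n+1}-w_nv_n$, we obtain from (4.1)

$$A_n(x_{n+1}-x_n)=\rho_ne_n-\varepsilon_nz_nv_{n+1}+(\gamma_nw_n+\varepsilon_nz_n)v_{n+1}-w_nA_nv_n=-F(x_n).$$

By (5.2), $A_n$ is invertible. So $\{x_n\}$ is exactly the sequence (1.2) started at $0$.

*Step 6. Conclusion.*

In the example, $\|x_{n+1}-x_n\|=z_n+w_n+w_{n+1}$. If $\eta<\eta^*$, then $x^*=\sum_jz_je_j$ and $\|x^*-x_n\|=\tau-t_n+w_n$, which proves (ii). If $\eta=\eta^*$, then $w_n\not\to0$, so $\{x_n\}$ does not converge.

If $\eta>\eta^*$, take the example for $\eta^*$ and adjoin one coordinate $\xi$. Let the new component of $F$ be $\xi-(\eta-\eta^*)$, and let $A$ act as the identity on it. Conditions (2.1)–(2.3) are preserved, (2.4) holds with equality, and the iteration still fails to converge. This proves (iii).

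By Lemma 3.2(iii) and Theorem 4.1, no $\eta\ge\eta^*$ can then belong to $E$. Together with Steps 1 and 2, this proves (i). Q.E.D.

**Corollary 5.1.1.** *For a uniform derivative error, that is, for $M=0$, $L=K$ and $\ell=2m$ with $0<m<1/7$,*

$$(1-m)^2-36m^2<2K\eta^*\le(1-m)^2-4m^2 .$$

*In contrast, (2.5) reads $2K\eta\le(1-3m)^2$, and (2.7) converges only if $2K\eta\le(1-3m)^2/(1-2m)$.*

*Proof.* We are in case (I), so the median triple is $T_Q$, and the lower bound follows from Corollary 4.1.3. The inequality $a(\tau)+b(\tau)<1$ of Theorem 5.1(i) means $\Delta>2m$, which gives the upper bound.

For (2.7) we have $a+b-c=2m$, and induction gives $\rho_n=f(s_n)+2m(s_n-\eta)$. Convergence forces this quadratic in $s_n$ to have a real zero, which is the stated condition. Q.E.D.

Up to terms of order $m^2$, the permitted size of $2K\eta$ is thus $1-6m$ in Theorem 2.1 and at most $1-4m$ for the majorant (2.7). The true value is $1-2m$.

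The table gives approximate upper limits for $\eta$, obtained by evaluating the recurrences. They are illustrations and are not used in the proofs.

| $(K,L,M,\ell,m)$ | (2.5) | (2.7) | Theorem 4.1 with $T_Q$ (any Banach space) | $\eta^*$ |
|---|---|---|---|---|
| $(1,\,1,\,0,\,0.2,\,0.1)$, case (I) | 0.245 | 0.306 | 0.361 | 0.361 |
| $(1,\,1,\,1,\,0,\,0)$, case (III) | 0.250 | 0.297 | 0.34 | 0.355 |

We close with the limits of these results. We claim no optimality outside (I)–(III), and no strict improvement over (2.7) when $K>L+M$. In the part of (III) not covered by (I), the threshold for arbitrary Banach spaces lies above $\eta_c$ and is at most $\eta^*$, but we have not determined it.
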